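# Shared Places in Countable-Outcome Round-Robin Tournaments: The Factor $\sqrt{2\pi\log n}$ and an Entropy Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study round-robin tournaments of $n$ equally strong players. The matches are independent, and their outcomes follow a fixed nondegenerate symmetric law on a countable subset of $[0,1]$. How much more likely is a shared first place than a tie between two players named in advance? Both probabilities depend on the additive relations among the outcomes, and they can be smaller than every power of $n$. We prove that their ratio is asymptotic to $\sqrt{2\pi\log n}$ whenever the outcome law has finite entropy. A similar formula holds for any fixed number of players sharing any fixed place. Finite entropy can be relaxed to a tail condition, which is the weakest sufficient condition on the outcome probabilities alone. For every outcome law, we show that the ratio is $n^{o(1)}$, and we determine the asymptotic distribution of the position of the first tie in the standings.

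*Keywords:* Entropy, moderate deviations, order statistics, Poisson approximation, return probability, ties

*MSC2020:* 62G32; 05C20; 60C05; 60F10

## 1 Introduction and Background

In a round-robin tournament every two of the $n$ players meet once. Player $i$ receives $X_{ij}$ points against player $j$, where $X_{ij}+X_{ji}=1$, and finishes with the score
$$s_i=\sum_{j\ne i}X_{ij}.$$
The classical model has outcomes $\{0,1\}$, and the chess model has outcomes $\{0,\frac12,1\}$; see Moon (1968) for the basic theory. Here the players are equally strong, and the set $D\subset[0,1]$ of outcomes may be any countable set.

Huber (1963) located the maximal score in the classical model. For countable $D$, Malinovsky (2026a) found the limit law of the score in each fixed place. After normalization, these laws do not depend on the outcome distribution. They are also continuous, so they do not tell us how often a place is shared.

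Epstein (1967) asserted that the winner of a classical tournament is unique with probability tending to one. Malinovsky and Moon (2024) proved this, and Amir and Malinovsky (2026) extended it to countable $D$. The strongest results known to us are those of Malinovsky (2026b). He shows that the $k$ highest scores are distinct with high probability if $k=o((n/\log n)^{1/4})$, and that this condition is necessary when $D$ lies in a lattice. He also gives a nonlattice example in which all $n$ scores are distinct with high probability.

Related questions have been studied in other models. Bollobás (1981) found the same scale $(n/\log n)^{1/4}$ for the degrees of a random graph. Eisenberg, Stengle and Strang (1993) and Bruss and Grübel (2003) studied ties for the maximum of independent observations from a fixed discrete law.

For general $D$, the tournament results rest on a concentration bound of order $n^{-1/2}$, which ignores the arithmetic of $D$. The true probability of a tie can be much smaller. No formula in terms of $n$ and the variance can describe it; see Kesten and Spitzer (1965) and Bendikov and Bobikau (2010) for the varied behavior of random walks on abelian groups. This suggests a different question, which to our knowledge has not been considered:

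> Does the arithmetic of $D$ cancel when a tie for first place is compared with a tie between two given players?

We show that it does if the outcome law has finite entropy, and that the ratio is then asymptotic to $\sqrt{2\pi\log n}$. We identify the exact condition on the outcome probabilities under which this holds for every choice of outcome values. The same method gives, for every outcome law and uniformly in $k$, the probability that the $k$ highest scores are distinct, up to an error $o(1)$.

The difficulty is that $D$ may generate a group that is not finitely generated, so the lattice local limit theorem is unavailable. We therefore never estimate an individual point probability. Instead we prove a Cramér-type theorem for the common score of several players, conditioned on their being tied.

Section 2 describes the model and notation. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs. Appendices A, B and C contain auxiliary results and the proofs of two propositions.

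## 2 Model and Additional Notation

**Model $M_{[0,1]}$.** Let $D\subset[0,1]$ be countable, with $|D|>1$. The pairs $(X_{ij},X_{ji})$, $i<j$, are independent, $X_{ij}+X_{ji}=1$, and
$$\mathbb P(X_{ij}=a)=p_a=p_{1-a}>0,\qquad a\in D.$$
This law does not depend on $n$. Let $\sigma^2$ be its variance, and put
$$Y_{ij}=\frac{X_{ij}-1/2}{\sigma},\qquad s_i^\star=\frac1{\sqrt{n-1}}\sum_{j\ne i}Y_{ij}.$$
Then $|Y_{ij}|\le K:=1/(2\sigma)$. The ordered scores are $s_{(1)}\le\dots\le s_{(n)}$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Set
$$a_n=(2\log n)^{-1/2},\qquad b_n=a_n^{-1}-\tfrac12a_n\log(4\pi\log n),\qquad x_n(t)=b_n+a_nt,$$
$$G_j(t)=e^{-e^{-t}}\sum_{i=0}^j\frac{e^{-it}}{i!},\qquad G_{-1}=0.$$

The probabilities to be compared are
$$\Theta_n=\mathbb P(s_{(n)}=s_{(n-1)}),\qquad Q_{n,r}=\mathbb P(s_1=\dots=s_r),\qquad Q_n=Q_{n,2}.$$
Let $E_n(j,r)$ be the event that some score is attained by exactly $r$ players and exceeded by exactly $j$ players. Let $\mathcal D_{n,k}$ be the event that the $k$ highest scores are pairwise distinct.

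We use two conditions:
$$\sum_{a:\,p_a<\varepsilon}p_a=o\Big(\frac1{\log(1/\varepsilon)}\Big),\qquad\varepsilon\to0,\tag{E}$$
$$\log(1/Q_n)=o(n/\log n),\qquad n\to\infty.\tag{C}$$
Finite entropy, $\sum_ap_a\log(1/p_a)<\infty$, implies (E). Lemma 1 shows that (E) implies (C).

For the proofs, let $Y,Y'$ be independent copies of $Y_{12}$. Let $\rho$ be the law of $Y-Y'$, which is also the law of $Y+Y'$. Regard the additive group generated by the values of $Y$ as a discrete group. Let $\Gamma$ be its compact group of characters, with Haar probability measure $d\xi$. For a law $\alpha$, write $\hat\alpha(\xi)=\sum_y\alpha(y)\xi(y)$.

By symmetry, $\psi(\xi)=\mathbb E\xi(Y)$ is real, and $\hat\rho=\psi^2\in[0,1]$. Define
$$u_k=\rho^{*k}(0)=\int_\Gamma\hat\rho^{\,k}d\xi,\qquad\gamma_k=\log\frac{u_k}{u_{k+1}},\qquad d\nu_k=\frac{\hat\rho^{\,k}d\xi}{u_k}.$$
Constants may depend on the outcome law and on fixed parameters such as $j$ and $r$.

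## 3 Main Results

**Theorem 1.** *Assume (C), which holds in particular if the outcome law has finite entropy. Then*
$$\Theta_n\sim\sqrt{2\pi\log n}\;Q_n.\tag{1}$$
*More generally, for fixed $j\ge0$ and $r\ge2$,*
$$\mathbb P(E_n(j,r))\sim\binom{j+r-1}{j}\frac{(4\pi\log n)^{(r-1)/2}}{\sqrt r}\;Q_{n,r},\tag{2}$$
*and, for every real $t$,*
$$\mathbb P\big(s^\star_{(n-j)}\le x_n(t)\mid E_n(j,r)\big)\to G_{j+r-1}(t).\tag{3}$$

Thus, when $r$ players share first place, their score has the same limit law as the $r$th highest score of an unconditioned tournament.

The next theorem describes what happens without (C).

**Theorem 2.**

*(a) For every outcome law, $\Theta_n=n^{o(1)}Q_n$.*

*(b) Suppose that $D$ has no accumulation point other than $1/2$. Then (1) holds if and only if (C) holds. If (C) fails, then*
$$\limsup_{n\to\infty}\frac{\Theta_n}{\sqrt{2\pi\log n}\,Q_n}>1.$$

*(c) If the numbers $a-1/2$, for $a\in D$ with $a>1/2$, are linearly independent over $\mathbb Q$, then (C) and (E) are equivalent.*

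Combining Theorem 1 with parts (b) and (c), applied to $d_i=\pi^{-i}$, gives the following criterion.

**Corollary 1.** *Let $q_0\ge0$ and $q_1,q_2,\ldots>0$ satisfy $q_0+2\sum_{i\ge1}q_i=1$. Assign probability $q_0$ to $\frac12$ and probability $q_i$ to each of $\frac12\pm d_i$. Then (1) holds for every choice of distinct $d_i\in(0,\frac12]$ if and only if these probabilities satisfy (E).*

To locate the first tie, define
$$h(p)=\bar\Phi\big(\sqrt2\,\bar\Phi^{-1}(p)\big),\qquad 0<p\le1,$$
with $h(1)=1$. Mills' ratio gives
$$h(p)\sim p^2\sqrt{2\pi\log(1/p)},\qquad p\to0.\tag{4}$$

**Theorem 3.** *For every outcome law,*
$$\max_{1\le k\le n}\big|\mathbb P(\mathcal D_{n,k})-e^{-\lambda_{n,k}}\big|\to0,\qquad\text{where }\ \lambda_{n,k}=\binom n2Q_n\,h(k/n).$$
*In particular, all $n$ scores are distinct with probability tending to one if and only if $n^2Q_n\to0$.*

## 4 Examples

**Finite outcome sets.** If $D$ is finite, the differences of its elements generate a group isomorphic to $\mathbb Z^d$. Choose a basis and some $a\in D$, and let $\Sigma$ be the covariance matrix of the coordinate vector of $X_{12}-a$. Appendix C shows that $Q_n\sim u_n$ under (C). The local limit theorem in $\mathbb Z^d$ (Spitzer, 1976, §7) then gives
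$$Q_n\sim c_Dn^{-d/2},\qquad c_D=(4\pi)^{-d/2}(\det\Sigma)^{-1/2}.$$
Hence $\Theta_n\sim c_D\sqrt{2\pi\log n}\,n^{-d/2}$. Theorem 3 and (4) give three regimes.

| Rank | Number of places | Limit of $\mathbb P(\mathcal D_{n,k})$ |
|---|---|---|
| $d\le3$ | $k\sim s\,n^{d/4}(\log n)^{-1/4}$, $s>0$ | $\exp\big(-c_Ds^2\sqrt{\pi(4-d)/8}\,\big)$ |
| $d=4$ | $k\sim sn$, $0<s\le1$ | $\exp(-c_Dh(s)/2)$ |
| $d\ge5$ | $k=n$ | $1$ |

In the classical model, $\Theta_n\sim\sqrt{2\log n/n}$. In the chess model with draw probability $p\in(0,1)$,
$$\Theta_n\sim\sqrt{\frac{\log n}{2(1-p)n}}.$$
Example 4.2 of Malinovsky (2026b) uses $d$ types of game and shows that all scores are distinct with high probability when $d\ge5$. In the borderline case $d=4$ of that example, the probability tends to $\exp(-1/(2\pi^2))$.

**Infinite outcome sets.** Take $d_i=\pi^{-i}$ in Corollary 1. Then $Q_n=O(n^{-d/2})$ for every $d$. To see this, condition on the steps of the $\rho$-walk that lie outside a finite symmetric set of rank $d$, and apply the local limit theorem to the other steps. For $q_i\propto i^{-2}$, relation (1) holds. For $q_i\propto1/(i\log^2(i+1))$, it fails.

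## 5 Proofs

Theorem 1 rests on the following proposition.

**Proposition 1.** *Assume (C), and fix $r\ge2$ and $C>0$. Uniformly for $-\infty\le x\le C\sqrt{\log n}$,*
$$\mathbb P(s_1^\star=\dots=s_r^\star>x)\sim Q_{n,r}\,\bar\Phi(\sqrt r\,x).$$

*Proof.* Appendix B. ∎

### Proof of Theorem 1

Let $\mathcal F$ be generated by the matches involving at least one of the players $1,\dots,r$. For $i>r$, let $s_i'$ be the score of player $i$ against the other players in $\{r+1,\dots,n\}$. These scores are independent of $\mathcal F$, and $s_i'\le s_i\le s_i'+r$.

A bounded change in a score is negligible on the scale $a_n\sqrt n$. Result 3 and the continuity of $G_j$ therefore give
$$\mathbb P\big(s_i^\star>x_n(t)\text{ for exactly $j$ indices }i>r\mid\mathcal F\big)\to G_j(t)-G_{j-1}(t)=\frac{e^{-jt}e^{-e^{-t}}}{j!}.\tag{5}$$
The convergence is uniform over the conditioning and over bounded $t$. The limit is unchanged if we also require that no $s_i^\star$, $i>r$, equals $x_n(t)$.

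Let $W'$ count the $s_i'$ that exceed $(n-1)/2+\sigma x\sqrt{n-1}$. By Result 1, $\mathbb EW'\sim n\bar\Phi(x)$ uniformly for $x\le\sqrt{2\log n}$. By Result 2, $\mathbb Ee^{-W'}\le\exp(-(1-e^{-1})\mathbb EW')$. Hence, for these $x$ and large $n$,
$$\mathbb P\big(s_i^\star>x\text{ for at most $j$ indices }i>r\mid\mathcal F\big)\le e^j\exp\big(-n\bar\Phi(x)/2\big).\tag{6}$$
Neither (5) nor (6) uses (C).

Put $\kappa_{n,r}=(4\pi\log n)^{(r-1)/2}/\sqrt r$, and define a measure $m_n$ on $\mathbb R$ by
$$m_n((t,\infty))=\frac{\binom nr\,\mathbb P(s_1^\star=\dots=s_r^\star>x_n(t))}{\kappa_{n,r}Q_{n,r}}.$$
Mills' ratio gives $\bar\Phi(\sqrt r\,x_n(t))\sim\kappa_{n,r}n^{-r}e^{-rt}$. Thus Proposition 1 yields
$$m_n((t,\infty))\to e^{-rt}/r!.$$

The set of $r$ tied players in $E_n(j,r)$ is unique. Summing over this set and using (5), we obtain, for fixed $t_0$,
$$\frac{\mathbb P\big(E_n(j,r),\ s^\star_{(n-j)}>x_n(t_0)\big)}{\kappa_{n,r}Q_{n,r}}\to\int_{t_0}^\infty\frac{e^{-(j+r)t}e^{-e^{-t}}}{(r-1)!\,j!}\,dt=\binom{j+r-1}j\big(1-G_{j+r-1}(t_0)\big).\tag{7}$$

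It remains to control common scores below $x_n(t_0)$. The normal hazard rate satisfies $x\le\varphi(x)/\bar\Phi(x)\le\max(x,0)+1$. Together with Proposition 1, this gives, for $-\frac12\log n\le t\le0$,
$$m_n((t,\infty))\le Ce^{2r|t|},\qquad n\bar\Phi(x_n(t))\ge ce^{|t|/2}.$$
Also $m_n(\mathbb R)\le n^r$. By (6), the normalized contribution of these scores is at most
$$C\sum_{i\ge\lfloor|t_0|\rfloor}e^{2ri}\exp(-ce^{i/2})+Cn^r\exp(-cn^{1/4}),\qquad t_0<0.$$
This tends to zero as $n\to\infty$ and then $t_0\to-\infty$. Hence (7) proves (2) and (3).

Finally,
$$\binom n2\mathbb P\big(s_1=s_2>\max_{i>2}s_i\big)\le\Theta_n\le\binom n2\mathbb P\big(s_1=s_2\ge\max_{i>2}s_i\big).\tag{8}$$
The preceding argument, with $j=0$ and $r=2$, applies to both bounds. This proves (1). ∎

### Proof of Theorem 2

Put $k=n-2$. For $j\ge3$, let $\eta_j=Y_{1j}-Y_{2j}$ and $\zeta_j=Y_{1j}+Y_{2j}$. Define
$$T=\{s_1=s_2\}=\Big\{2Y_{12}+\sum_j\eta_j=0\Big\},\qquad\hat v=\frac1{2k}\sum_j\zeta_j^2.$$
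On $T$ we have $s_1^\star=\sum_j\zeta_j/(2\sqrt{n-1})$.

The map $(Y_{1j},Y_{2j})\mapsto(-Y_{2j},-Y_{1j})$ preserves the joint law, fixes $\eta_j$, and changes the sign of $\zeta_j$. Given $Y_{12}$ and all $\eta_j$ and $|\zeta_j|$, the signs of the nonzero $\zeta_j$ are therefore independent and uniform. By Result 1,
$$\mathbb P(s_1^\star>x\mid T,\hat v)\sim\bar\Phi\big(x\sqrt{2/\hat v}\big),\tag{9}$$
uniformly for $\hat v\ge1/2$ and $x\le C\sqrt{\log n}$.

**(a)** Lemma 1 gives $Q_n=e^{-o(n)}$. By Hoeffding's inequality, $\mathbb P(|\hat v-1|>\varepsilon\mid T)$ is exponentially small for each fixed $\varepsilon>0$. Thus (9) yields
$$\mathbb P\big(s_1^\star>\sqrt{2a\log n}\mid T\big)=n^{-2a+o(1)}\qquad\text{for fixed }a>0.$$
For $a<1$, (6) and (8) give $\Theta_n\le n^{2-2a+o(1)}Q_n$. Letting $a\uparrow1$ proves the upper bound. For the lower bound, take $a=1$ in the last display and use (8). By (5), the other players all stay below $\sqrt{2\log n}$ with conditional probability tending to one.

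**(b)** By Theorem 1, we need only treat the case in which (C) fails. By Lemma 1, there is then $c_0>0$ such that $\gamma_{2k}\ge c_0/\log k$ for infinitely many $k$. We work along these $k$, and show that conditioning on a tie increases $\hat v$.

Put $\vartheta=k^{-2/3}$ and
$$\Pi=\prod_j\big(1+\vartheta(1-\zeta_j^2/2)\big)=(1+o(1))\exp\big(k\vartheta(1-\hat v)\big).$$
With $\psi_2(\xi)=\mathbb E[Y^2\xi(Y)]$, which is real, we have
$$f(\xi):=\mathbb E\big[(1+\vartheta(1-\zeta_3^2/2))\xi(\eta_3)\big]=\psi^2+\vartheta\big(\psi^2-\psi\psi_2-|\mathbb E[Y\xi(Y)]|^2\big).$$
Fourier inversion gives $\mathbb E[\Pi;T]\le\int|f|^kd\xi$.

The set $F$ of values $y$ of $Y$ with $y^2>1/2$ is nonempty, and it is finite by the assumption on $D$. Put $p_*=\min_{y\in F}\mathbb P(Y=y)\le1/2$. Where $|\psi|\le1-p_*$, we have $|f|\le1-p_*/2$ for large $k$.

Suppose instead that $|\psi|>1-p_*$, and set $\chi(y)=1-\operatorname{sign}(\psi)\operatorname{Re}\xi(y)\ge0$. Then $\mathbb E\chi(Y)=1-|\psi|<p_*$. For $y\in F$ it follows that $\chi(y)<1$, and so
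$$\chi(y)\le\chi(y)(2-\chi(y))=\tfrac12\big(1-\operatorname{Re}\xi(2y)\big).$$
Writing $\Psi(\xi)=\sum_{y\in F}(1-\operatorname{Re}\xi(2y))$, we obtain
$$1-\frac{\psi_2}\psi=\frac{\mathbb E[(Y^2-1)\chi(Y)]}{|\psi|}\le-\frac{1-|\psi|}{2|\psi|}+K^2\Psi\le\tfrac12\log|\psi|+K^2\Psi.$$
Hence $0<f\le\hat\rho^{\,1+\vartheta/4}e^{K^2\vartheta\Psi}$ on this set. With $k'=k+\lfloor k\vartheta/4\rfloor$,
$$\mathbb E[\Pi;T]\le(1-p_*/2)^k+u_{k'}\int e^{K^2k\vartheta\Psi}d\nu_{k'}.$$

For $y\in F$, the point $2y$ is a nonzero atom of $\rho$. Lemma 1(d) and Hölder's inequality bound the last integral by $(Ck)^{O(\vartheta)}=1+o(1)$. Since $u_{k'}=e^{-o(k)}$ and $Q_n\ge cu_k$,
$$\mathbb E[\Pi\mid T]\le Cu_{k'}/u_k\le C'\exp(-k\vartheta\gamma_{2k}/4).$$
Markov's inequality now gives
$$\mathbb P(\hat v\le1+\gamma_{2k}/8\mid T)\le C\exp(-k\vartheta\gamma_{2k}/8)\to0.$$

Thus $\hat v\ge1+c_0/(8\log n)$ with conditional probability tending to one. By (9), the measure $m_n$ defined above, with $r=2$, satisfies
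$$\liminf m_n((t,\infty))\ge e^{c_0/4}e^{-2t}/2\qquad\text{for every }t.$$
Let $M_n$ be $\max_{i>2}s_i'+2$, expressed on the scale $(s^\star-b_n)/a_n$. Its law converges to $G_0$. By (8) and Fatou's lemma,
$$\liminf\frac{\Theta_n}{\sqrt{2\pi\log n}\,Q_n}\ge\liminf\mathbb E\,m_n((M_n,\infty))\ge e^{c_0/4}\int\frac{e^{-2t}}2\,dG_0(t)=e^{c_0/4}$$
along the chosen sequence.

**(c)** By Lemma 1, it suffices to deduce (E) from (C). Take $H_k$ and $\Delta_k$ from Lemma 2. Averaging over $Y'$ gives a value $y'$ with $\mathbb P(Y-y'\notin H_k)\le2\gamma_k$.

The rational span of $\Delta_k\cup\{y'\}$ has dimension $O(k)$. By linear independence, it contains only $O(k)$ values of $Y$. Therefore
$$\sum_{a:\,p_a<k^{-2}}p_a\le2\gamma_k+O(1/k)=o(1/\log k),$$
and (E) follows by monotonicity. ∎

### Proof of Theorem 3

Let $N(x)$ be the number of pairs $i<j$ with $s_i^\star=s_j^\star>x$.

**Proposition 2.** *Suppose that, along a sequence of values of $n$, the levels $x=x(n)\in[-\infty,\infty)$ satisfy*
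$$\binom n2Q_n\bar\Phi(\sqrt2x)\to\lambda\in(0,\infty).$$
*Then $N(x)$ converges in distribution to $\mathrm{Poisson}(\lambda)$ along that sequence.*

*Proof.* Appendix C. ∎

It suffices to consider sequences $(n,k)$ along which $\lambda_{n,k}\to\lambda$ and $\binom n2Q_n\to\lambda^*$, with limits in $[0,\infty]$. If $\lambda^*=0$, the union bound gives the result. Assume that $\lambda^*>0$.

Suppose first that $0<\lambda<\infty$. By (4) and Result 4, $k\to\infty$. Fix $\varepsilon\in(0,1)$, and put
$$p_\pm=\min\{1,(1\pm\varepsilon)k/n\},\qquad x_\pm=\bar\Phi^{-1}(p_\pm).$$
By Results 1 and 2, the number of normalized scores above $x_\pm$ has mean asymptotic to $np_\pm$, and its variance is at most its mean. With probability tending to one, at least $k$ scores therefore exceed $x_+$ and at most $k$ exceed $x_-$. The first statement is trivial when $p_+=1$. It follows that
$$\mathbb P(N(x_+)=0)-o(1)\le\mathbb P(\mathcal D_{n,k})\le\mathbb P(N(x_-)=0)+o(1).$$
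By (4), $\log h(p)$ is a uniformly continuous function of $\log p$. Apply Proposition 2 along subsequences and let $\varepsilon\downarrow0$. This gives $\mathbb P(\mathcal D_{n,k})\to e^{-\lambda}$.

For the remaining cases, note that $\lambda_{n,k}\to0$ for fixed $k$, and that $\lambda_{n,k+1}/\lambda_{n,k}\to1$ uniformly as $k\to\infty$. Every number in $(0,\lambda^*)$ is therefore the limit of $\lambda_{n,k'}$ for a suitable sequence $k'$. The cases $\lambda=0$ and $\lambda=\infty$ now follow from monotonicity in $k$. ∎

## Appendix A. Auxiliary Results

**Result 1** (Feller, 1971, §XVI.7; Petrov, 1975, Chapter VIII). Let $S$ be a sum of at most $n$ independent centered variables, bounded by a fixed constant, with $\operatorname{Var}S\ge cn$. Then $\mathbb P(S>x\sqrt{\operatorname{Var}S})\sim\bar\Phi(x)$ uniformly for $x\le C\sqrt{\log n}$.

**Result 2** (Malinovsky and Rinott, 2023, Proposition 1). The scores are negatively associated. In particular, the number $W$ of scores above a given level satisfies $\operatorname{Var}W\le\mathbb EW$ and $\mathbb Ee^{-W}\le\exp(-(1-e^{-1})\mathbb EW)$.

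**Result 3** (Malinovsky, 2026a, Corollary 2). For fixed $j$ and $t$, $\mathbb P(s^\star_{(n-j)}\le x_n(t))\to G_j(t)$.

We use no rate in Result 3. The convergence also follows from Result 1 by the method of moments. Indeed, deleting the matches among a fixed set of players makes their scores independent and changes them by $O(1)$.

**Result 4** (Kolmogorov–Rogozin inequality; Petrov, 1975, Chapter III). We have $u_k=O(k^{-1/2})$, and hence $Q_n=O(n^{-1/2})$.

We also use an elementary bound. If $\alpha$ is symmetric and $\alpha^{*\lfloor N/2\rfloor}$ has at most $B$ atoms, then
$$\alpha^{*N}(0)\ge\alpha(0)/B.\tag{10}$$
This follows from $\alpha^{*2i}(0)=\sum_y\alpha^{*i}(y)^2$ and the Cauchy–Schwarz inequality.

**Lemma 1.**

*(a) The sequence $\gamma_k$ is nonincreasing and tends to zero, and $k\gamma_k\le\log(1/u_k)\le k\gamma_0$.*

*(b) We have $cu_{n-3}\le Q_n\le u_{n-2}$. Condition (C) is equivalent to $\gamma_k=o(1/\log k)$.*

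*(c) Condition (E) implies (C).*

*(d) For every nonzero atom $z$ of $\rho$ and every $k\ge1$,*
$$\int\exp\big(2k\rho(z)(1-\operatorname{Re}\xi(z))\big)\,d\nu_k\le Ck.$$

*Proof.* (a) The moments $u_k=\int\hat\rho^{\,k}d\xi$ are nonincreasing and log-convex. Also $u_k^{1/k}\to\max\hat\rho=1$, since Haar measure charges open sets. The assertions follow from $\log(1/u_k)=\sum_{i<k}\gamma_i$.

(b) We have $Q_n=\mathbb E\rho^{*(n-2)}(2Y)$, and Fourier inversion gives $\rho^{*k}(y)\le u_k$. For the lower bound, fix a value $y$ of $Y$ and require $Y_{12}=Y_{23}=y$ and $Y_{13}=-y$. The equivalence then follows from (a).

(c) At most $\sqrt k$ outcomes have probability at least $k^{-1/2}$. By (E), their total probability is $q=1-o(1/\log k)$. A sum of $k$ such outcomes has at most $(k+1)^{\sqrt k}$ possible values. Hence $u_k\ge q^{2k}(k+1)^{-\sqrt k}$, which implies (C).

(d) Obtain $\rho'$ from $\rho$ by moving the masses at $\pm z$ to $0$. Put $d(\xi)=2\rho(z)(1-\operatorname{Re}\xi(z))$. Then
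$$0\le\hat\rho=\hat\rho'-d\le\hat\rho'e^{-d},$$
so the integral is at most $\rho'^{*k}(0)/u_k$. The numerator is the probability that, among $k$ steps with law $\rho$, those outside $\{0,\pm z\}$ sum to zero. Given those steps, (10) shows that the others sum to zero with probability at least $\rho(0)/(2k+1)$. ∎

The next lemma is a form of the large-spectrum lemma of Chang (2002); see also the entropy proof of Impagliazzo, Moore and Russell (2014). Its use here is in the spirit of inverse Littlewood–Offord theory (Tao and Vu, 2009).

**Lemma 2.** *Let $H_k=\{y:\rho^{*k}(y)\ge u_k/2\}$. Then $\rho(H_k^c)\le2\gamma_k$. Moreover, there is a set $\Delta_k$ with $|\Delta_k|\le16\log(1/u_k)$ such that every element of $H_k$ is a combination of elements of $\Delta_k$ with coefficients in $\{-1,0,1\}$.*

*Proof.* The first claim follows from Markov's inequality and
$$\sum_y\rho(y)\Big(1-\frac{\rho^{*k}(y)}{u_k}\Big)=1-\frac{u_{k+1}}{u_k}\le\gamma_k.$$

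The set $H_k$ is finite. Choose a maximal subset $\Delta_k$ with no nontrivial vanishing combination with coefficients in $\{-1,0,1\}$. Maximality gives the spanning property.

The product $P(\xi)=\prod_{y\in\Delta_k}(1+\frac14\operatorname{Re}\xi(y))$ has Haar integral $1$, so $\int P\,d\nu_k\le1/u_k$. For $y\in H_k$ we have $\int\operatorname{Re}\xi(y)\,d\nu_k\ge1/2$. Jensen's inequality and the bound $\log(1+s)\ge s-s^2$, valid for $|s|\le1/4$, give
$$\log(1/u_k)\ge\int\log P\,d\nu_k\ge|\Delta_k|\big(\tfrac18-\tfrac1{16}\big).\qquad∎$$

The last lemma combines exponential tilting with the smoothing argument of Breiman (1968, Chapter 10). It resembles the mod-Gaussian estimates of Féray, Méliot and Nikeghbali (2016), but allows a perturbation $V$.

**Lemma 3.** *Let $(Z,V)$ be a sequence of real random pairs, and let $\ell\to\infty$. Suppose that, for every fixed $C$, uniformly for complex $|w|\le C\ell$ and real $|w'|\le C\ell$,*
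$$\mathbb Ee^{wZ}=(1+o(1))e^{w^2/2},\qquad|\mathbb Ee^{wZ+w'V}|\le(1+o(1))|e^{w^2/2}|.$$
*Then $\mathbb P(Z+V>x)\sim\bar\Phi(x)$ uniformly for $x\le C\ell$, for every fixed $C$.*

*Proof.* The hypotheses imply that $Z$ is asymptotically standard normal and that $V\to0$ in probability. It therefore suffices to consider sequences $x\to\infty$ with $x\le C\ell$. Define measures $\mu$ on $\mathbb R^2$ by
$$\int g\,d\mu=x\sqrt{2\pi}\,e^{-x^2/2}\,\mathbb E\big[e^{xZ}g(x(Z-x),xV)\big].$$
Then
$$\mathbb P(Z+V>x)=\frac{\varphi(x)}x\int e^{-z}\mathbf 1\{z+y>0\}\,d\mu(z,y).\tag{11}$$

Let $g(z)=\int\tilde g(s)e^{isz}ds$ be integrable, with $\tilde g$ continuous and compactly supported. For fixed real $A$,
$$\int g(z)e^{Ay}d\mu=x\sqrt{2\pi}\int\tilde g(s)\,e^{-x^2/2-isx^2}\,\mathbb Ee^{x(1+is)Z+AxV}\,ds.$$
For $A=0$, the right side tends to $2\pi\tilde g(0)=\int g$. Take $g(z)=e^{i\lambda z}(\sin cz/cz)^2$. Lévy's continuity theorem then shows that the first marginal of $\mu$ converges vaguely to Lebesgue measure.

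For general $A$, the right side is eventually at most $4\pi\|\tilde g\|_\infty$ in modulus. Use the translates of $(\sin z/z)^2$, with both $A$ and $-A$. For each $A\ge0$ we obtain, eventually,
$$\sup_a\int_{a\le z\le a+1}e^{A|y|}d\mu\le C_0,$$
where $C_0$ does not depend on $A$.

Fix $\varepsilon>0$. The integral in (11) lies between $\int_{z>\varepsilon}e^{-z}d\mu-\mathcal R$ and $\int_{z>-\varepsilon}e^{-z}d\mu+\mathcal R$, where
$$\mathcal R=\int e^{-z}\mathbf 1\{|y|>\max(\varepsilon,-z)\}\,d\mu\le C_0\sum_{a\in\mathbb Z}e^{-a-A\max(\varepsilon,-a-1)}.$$
The two main terms tend to $e^{-\varepsilon}$ and $e^{\varepsilon}$. The sum tends to zero as $A\to\infty$. Letting $\varepsilon\downarrow0$ shows that the integral in (11) tends to $1$. ∎

## Appendix B. Proof of Proposition 1

Call an infinite set of integers *regular* if, for its large elements $m$, we can write
$$\rho=(1-\varepsilon)\alpha+\varepsilon\beta,$$
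where $\alpha,\beta$ are symmetric laws on the atoms of $\rho$, and
$$0\le\varepsilon=o(1/\log m),\qquad\beta(0)\ge\tfrac34,\qquad\alpha^{*N}(0)\ge e^{-m^{1/4}}\quad(N\le m).$$

**Lemma 4.** *Under (C), the set of all positive integers is regular. For any outcome law, every infinite set on which $u_m\ge m^{-3}$ is regular.*

*Proof.* For the second claim, take $\varepsilon=0$, $\alpha=\rho$ and $\beta=\delta_0$.

For the first, let $k=\lfloor m^{1/5}\rfloor$ and $\varepsilon=4\rho(H_k^c)$. Define $\beta$ by $\varepsilon\beta=\rho|_{H_k^c}+\frac34\varepsilon\delta_0$, taking $\beta=\delta_0$ if $\varepsilon=0$. Lemmas 1 and 2 give $\varepsilon=o(1/\log m)$. For large $m$, the remaining law $\alpha$ is supported on $H_k$ and has $\alpha(0)\ge\rho(0)/2$.

A sum of at most $m$ elements of $H_k$ has at most $(2m+1)^{|\Delta_k|}$ possible values. Since $|\Delta_k|=O(m^{1/5})$, the bound (10) completes the proof. ∎

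Let $\mathbb G_0$ be the group generated by the atoms of $\rho$. Let $S_1,S_2,\ldots$ be independent with law $\rho^{*m}$, and put $U_{m,r}=\mathbb P(S_1=\dots=S_r)$.

**Lemma 5.** *Fix $r\ge2$, $C>0$, and real numbers $g_1,\dots,g_r$ whose differences lie in $\mathbb G_0$. As $m\to\infty$ in a regular set, uniformly for $-\infty\le x\le C\sqrt{\log m}$,*
$$\mathbb P\big(S_1+g_1=\dots=S_r+g_r>x\sqrt{2m}\big)\sim U_{m,r}\bar\Phi(\sqrt r\,x).$$

*Proof.* Subtracting $g_1$ changes $x$ by $O(m^{-1/2})$, so we may assume that all $g_i\in\mathbb G_0$. Put $\ell=\sqrt{\log m}$ and $L=m^{1/4}$. Let $T_g$ be the event $S_1+g_1=\dots=S_r+g_r$, and let $T_0$ be this event with all shifts equal to zero.

*Step 1: conditioning.* Draw each step from $\beta$ with probability $\varepsilon$, and otherwise from $\alpha$. Let $R_i$ be the number of $\beta$-steps in $S_i$, and put $N_i=m-R_i$. Set $\delta=10r(\varepsilon+m^{-1/2})$, so that $\delta\ell^2\to0$. We have
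$$\mathbb P(R_i>\delta m)\le(e\varepsilon/\delta)^{\delta m}\le e^{-\delta m},\qquad U_{m,r}\ge\big((1-\varepsilon)^me^{-L}\big)^r.$$
Hence $\mathbb P(\max_iR_i>\delta m)/U_{m,r}$ is smaller than every power of $1/m$, whereas $\bar\Phi(\sqrt r\,x)\ge m^{-O(1)}$.

We may therefore condition on $R_1,\dots,R_r\le\delta m$ and prove the assertion uniformly in these values, with $\mathbb P(T_0)$ in place of $U_{m,r}$. All probabilities in the rest of this proof are conditional on the $R_i$.

Write $S_i=A_i+B_i$, where the summands are independent with laws $\alpha^{*N_i}$ and $\beta^{*R_i}$. Put
$$\omega_i=\frac m{N_i}=1+O(\delta),\qquad Z=\frac{\sum_i\omega_iA_i}{\sqrt{2rm}},\qquad V=\frac{\sum_i\omega_iB_i}{\sqrt{2rm}}.$$
On $T_g$, the common value exceeds $x\sqrt{2m}$ exactly when $Z+V>x'$, for a deterministic
$$x'=\sqrt r\,x(1+O(\delta))+O(m^{-1/2}).$$
Moreover $\bar\Phi(x')\sim\bar\Phi(\sqrt r\,x)$. By Lemma 3, applied conditionally on $T_g$, it suffices to prove
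$$\mathbb E[e^{wZ};T_g]=(1+o(1))e^{w^2/2}\mathbb P(T_0),\qquad\big|\mathbb E[e^{wZ+w'V};T_g]\big|\le(1+o(1))|e^{w^2/2}|\,\mathbb P(T_0),\tag{12}$$
uniformly for complex $w=O(\ell)$ and real $w'=O(\ell)$. The case $w=0$ includes $\mathbb P(T_g)\sim\mathbb P(T_0)$.

*Step 2: Fourier inversion.* Give the group $\Xi=\{(\xi_1,\dots,\xi_r)\in\Gamma^r:\prod_i\xi_i=1\}$ its Haar probability measure. Write $\hat\alpha_\theta(\xi)=\sum_y\alpha(y)e^{\theta y}\xi(y)$, and define $\hat\beta_\tau$ in the same way. With $\theta_i=w\omega_i/\sqrt{2rm}$ and $\tau_i=w'\omega_i/\sqrt{2rm}$,
$$\mathbb E[e^{wZ+w'V};T_g]=\int_\Xi\prod_i\xi_i(g_i)\,\hat\alpha_{\theta_i}(\xi_i)^{N_i}\,\hat\beta_{\tau_i}(\xi_i)^{R_i}.\tag{13}$$

We have $\hat\beta\ge1/2$. For real $\tau$, symmetry shows that $\hat\beta_\tau$ has real part $\hat\beta+O(\tau^2)$ and imaginary part $O(|\tau|)$. Since $R_i\tau_i^2=O(\delta\ell^2)=o(1)$,
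$$|\hat\beta_{\tau_i}|^{R_i}\le(1+o(1))\hat\beta^{R_i}.\tag{14}$$
Requiring all $A_i$ to vanish also gives
$$\int_\Xi\prod_i\hat\beta(\xi_i)^{R_i}=\mathbb P(B_1=\dots=B_r)\le e^{rL}\mathbb P(T_0).\tag{15}$$

Define
$$q(\xi)=1-\hat\alpha(\xi)=\tfrac12\sum_y\alpha(y)|1-\xi(y)|^2,\qquad J(\xi)=\sum_y\alpha(y)\,y\operatorname{Im}\xi(y).$$
Then $J=O(\sqrt q)$. The law $\alpha$ is symmetric, has support in $[-2K,2K]$, and has variance $2+O(\varepsilon)$. Hence
$$\hat\alpha_\theta=\hat\alpha+\mathrm i\theta J+\theta^2\big(1+O(\varepsilon+q)\big)+O(|\theta|^3).\tag{16}$$
Let $\Omega\subset\Xi$ be the set on which $q(\xi_i)\le m^{-2/3}$ for every $i$.

*Step 3: the complement of $\Omega$.* Since $\theta_i=O(\ell/\sqrt m)$, we always have $|\hat\alpha_{\theta_i}|^{N_i}\le m^{O(1)}$. If $m^{-2/3}<q\le1$, then (16) gives $|\hat\alpha_{\theta_i}|\le1-q/2$. If $q>1$, then $\hat\rho\ge0$ implies $-2\varepsilon\le\hat\alpha<0$, and so $|\hat\alpha_{\theta_i}|\le1/2$.

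By (14) and (15), the contribution of $\Xi\setminus\Omega$ to (13) has modulus at most
$$m^{O(1)}\exp\big(-m^{1/3}/4+rL\big)\,\mathbb P(T_0).$$
This is negligible in (12), because $|e^{w^2/2}|\ge m^{-O(1)}$.

*Step 4: cancellation on $\Omega$.* On $\Omega$, (16) gives
$$N_i\log\frac{\hat\alpha_{\theta_i}(\xi_i)}{\hat\alpha(\xi_i)}=\mathrm iN_i\theta_iJ(\xi_i)+N_i\theta_i^2+o(1).$$
Indeed, the error is
$$O\big(m(|\theta_i|q^{3/2}+|\theta_i|^2(\varepsilon+q)+|\theta_i|^3)\big)=o(1).$$
The weights $\omega_i$ were chosen so that $N_i\theta_i=w\sqrt{m/(2r)}$ does not depend on $i$. Also $\sum_iN_i\theta_i^2=w^2/2+o(1)$.

If $z_1,\dots,z_r$ have modulus one and product one, expanding $\prod_i(1+(z_i-1))=1$ gives
$$\Big|\sum_i(z_i-1)\Big|\le C\sum_i|z_i-1|^2.$$
Apply this with $z_i=\xi_i(y)$. It follows that
$$\sum_iJ(\xi_i)=O\Big(\sum_iq(\xi_i)\Big)=O(m^{-2/3}).$$
The terms involving $J$ therefore sum to $O(\ell m^{-1/6})$. Uniformly on $\Omega$,
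$$\prod_i\hat\alpha_{\theta_i}(\xi_i)^{N_i}=(1+o(1))\,e^{w^2/2}\prod_i\hat\alpha(\xi_i)^{N_i}.\tag{17}$$

For each fixed atom $y$ of $\rho$, eventually $\alpha(y)\ge\rho(y)/2$. Thus $\xi_i(y)\to1$ uniformly on $\Omega$, and consequently $\xi_i(g_i)\to1$ as well.

Finally, the function $\prod_i\hat\alpha(\xi_i)^{N_i}\hat\beta(\xi_i)^{R_i}$ is positive on $\Omega$. By Step 3 with $w=w'=0$, its integral over $\Omega$ is $(1+o(1))\mathbb P(T_0)$. Substituting (14) and (17) into (13) proves (12). ∎

**Proof of Proposition 1.** Fix $v\ge r$ players and put $m=\lfloor(n-v)/2\rfloor$. Condition on their mutual matches and, if $n-v$ is odd, on their matches against one further player. Then
$$\sqrt{n-1}\,s_i^\star=S_i+g_i,\qquad1\le i\le v,\tag{18}$$
where the $S_i$ are independent with law $\rho^{*m}$. We have $|g_i|\le vK$ and $g_i-g_j\in\mathbb G_0$. For fixed $v$, the law of $(g_i)$ depends only on the parity of $n$.

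Hölder's inequality gives, for all values of the shifts,
$$\mathbb P(S_1+g_1=\dots=S_r+g_r>y)\le\sum_{z>y-vK}\mathbb P(S_1=z)^r=\mathbb P(S_1=\dots=S_r>y-vK).\tag{19}$$
Lemma 5 applies to each fixed vector of shifts, and (19) allows us to average by dominated convergence. Replacing $\sqrt{2m}$ by $\sqrt{n-1}$, or shifting $y$ by a constant, changes the normal tail by a factor $1+o(1)$. Thus, whenever $m$ runs through a regular set,
$$\mathbb P(s_1^\star=\dots=s_r^\star>x)\sim U_{m,r}\bar\Phi(\sqrt r\,x)\tag{20}$$
uniformly for $x\le C\sqrt{\log n}$. Taking $x=-\infty$ gives $Q_{n,r}\sim U_{m,r}$. Lemma 4 completes the proof. ∎

## Appendix C. Proof of Proposition 2

We have $U_{m,2}=u_{2m}$ and $\gamma_k\to0$. Hence (20) shows that
$$Q_n\sim U_{m,2}\sim u_n$$
whenever $m=\lfloor(n-v)/2\rfloor$ runs through a regular set, with $v$ fixed.

The hypothesis of the proposition implies $Q_n\ge cn^{-2}$ and $x\le C\sqrt{\log n}$. For each fixed $v\ge2$, it follows that $u_m\ge u_{n-2}\ge Q_n\ge m^{-3}$ eventually. By Lemma 4, these $m$ form a regular set. No assumption on the outcome law is needed.

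The $j$th factorial moment of $N(x)$ is a sum over ordered $j$-tuples of distinct pairs of players. Each tuple defines a graph without isolated vertices, say on $v$ vertices. Under the conditioning in (18), the events associated with different components are independent.

There are asymptotically $\binom n2^j$ tuples of disjoint pairs. By Lemma 5, (19) and dominated convergence, each has probability asymptotic to $(Q_n\bar\Phi(\sqrt2x))^j$. Their total contribution tends to $\lambda^j$.

For the other tuples, put $y=x\sqrt{n-1}-vK$. Lemma 5 gives
$$\sum_{z>y}\mathbb P(S_1=z)^2=O(n^{-2}).$$
It also gives, uniformly for $z\ge y$,
$$\mathbb P(S_1=S_2>z)=U_{m,2}\bar\Phi(z/\sqrt m)+o(n^{-2}).$$
Here the range $z>C\sqrt{m\log m}$ is covered by monotonicity, once $C$ is large. The main term is continuous in $z$, so all jumps of the left side are $o(n^{-2})$. Therefore
$$\sup_{z>y}\mathbb P(S_1=z)=o(1/n).$$

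By (19), a component with two vertices has conditional probability $O(n^{-2})$. A component with $r\ge3$ vertices has conditional probability $o(n^{-r})$. Both bounds are uniform in the shifts. A graph that is not a matching consequently has probability $o(n^{-v})$, and there are only $O(n^v)$ tuples of its type.

The $j$th factorial moment thus tends to $\lambda^j$ for every $j$, which proves the Poisson limit. ∎
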